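\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{,}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Dq}{\mathcal{D}_q}
\newcommand{\dnu}{\,\mathrm{d}\nu(d)}
\newtheorem{Thm}{Theorem}

\title{A short proof of the bias correction property of generalized propensity score augmented outcome regression via the sign of the score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the bias correction theorem of Graham, McCoy and Stephens: adding inverse propensity score covariates to a misspecified outcome regression yields consistent estimates of mean potential outcomes over treatment strata. The estimator increases with the coefficient of the added covariate, while the score for that coefficient decreases. The sign of the score at a trial value therefore bounds the estimator, and the ordinary law of large numbers determines that sign. No probability limit for the misspecified regression is needed. One argument covers discrete doses, continuous doses and shrinking propensity windows, under regularity conditions that we make explicit. Counterexamples show that the claim is false for a continuous dose with a window of fixed width, and false without a moment condition.
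\end{abstract}

\noindent\textit{Keywords:} Augmented regression; Continuous treatments; Double robustness; Monotone estimating equations.

\section{Introduction}

Suppose that we observe independent copies $Z_i=(Y_i,D_i,X_i)$, $i=1,\dots,n$, of a response $Y$, a dose $D$ and baseline covariates $X$. Confounding by $X$ can be removed with an outcome regression (OR) model for $Y$ given $(D,X)$, or with a propensity score (PS) model for $D$ given $X$. An estimator that uses both, and is consistent as long as one of them is right, is called \textit{doubly robust} (DR).

For binary treatments, \citet{SRR} obtained a DR estimator by entering the inverse PS as a covariate in the OR model \citep[see also][]{BR,RSLR}. \citet{GMS}, henceforth GMS, carried this construction over to doses by entering one such covariate for each stratum of the treatment. Their main result is their Theorem~2, the bias correction property. It says that if the PS is consistently estimated, then the predictions of the augmented model, averaged over a stratum, are consistent for the mean potential outcome in that stratum even when the OR model is wrong.

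Existing proofs of results of this kind pass to the limit in an equation that contains the fitted coefficients, and so must first control those coefficients under misspecification. Here we compare the estimator with its value at a \emph{non-random} trial coefficient. Nothing then has to be proved or assumed about the fitted coefficient of the added covariate, except that it solves its estimating equation.

The statement needs some care. GMS list no regularity conditions, and they equate the probability of a window around a dose $d$ with the probability of $d$ itself, which is zero for a continuous treatment. We supply regularity conditions and prove the theorem under its printed hypothesis on the PS, and also for continuous doses when the density or a shrinking window is used. For a continuous dose and a fixed window we show that the conclusion is false.

Section two sets out the estimand and the causal assumptions. Section three contains the proof and compares it with earlier ones. Section four gives the counterexamples, none of which is needed for the proof, and section five concludes.

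\section{Potential outcomes and mean dose-response over a stratum}

Let $Y(d)$ be the potential outcome at dose $d$, so that $Y=Y(D)$, and assume $\E|Y|<\infty$. The average potential outcome (APO) at $d$ is $\E[Y(d)]$. Fix one of the disjoint strata $\mathcal{D}_1,\dots,\mathcal{D}_Q$, say $\Dq$, with indicator $I_q$. Let $\nu$ be the probability measure used to average over doses in $\Dq$. The estimand is the mean APO
\begin{equation}\label{target}
\mu=\mu(\Dq)=\int \E[Y(d)]\dnu .
\end{equation}
The main cases are the uniform distribution on levels $d_{q1},\dots,d_{qJ}$ and the uniform distribution on an interval. We make the two usual causal assumptions.

\begin{enumerate}[label=(A\arabic*)]
\item \emph{No unmeasured confounding.} Some version $\gamma(d,x)$ of $\E[Y|D=d,X=x]$ satisfies $\gamma(d,X)=\E[Y(d)|X]$ for $d\in\Dq$, and $\int\E|\gamma(d,X)|\dnu<\infty$.
\item \emph{Common support.} On $\Dq$, the conditional distribution of $D$ given $X=x$ has a positive density $r(d,x)$ with respect to $\nu$.
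\end{enumerate}

Assumption (A1) is the form in which GMS, following \citet{Imbens}, use weak conditional independence. By Fubini's theorem it gives $\mu=\E\int\gamma(d,X)\dnu$. When $\nu$ is uniform, $r$ is a constant multiple of the generalized propensity score of \citet{Imbens} and \citet{HI}.

\section{Double robustness via the sign of the score}

\subsection{Estimating equations and consistency of the mean APO estimator}

The estimator is built in three steps.

\begin{enumerate}[label=(\roman*)]
\item Fit a PS model $\pi(d|x;\alpha)>0$, giving $\widehat\alpha$.

\item Add the covariates $I_k(D)/\pi(D|X;\widehat\alpha)$, $k=1,\dots,Q$, to an OR model with link $\Psi$ and predictor $m(d,x;\beta)$. Only the $q$th is non-zero on $\Dq$. Writing $t$ for its coefficient and $\theta=(\alpha,\beta)$, the augmented model on $\Dq$ and the score for $t$ are
\begin{align*}
e(d,x;\theta,t)&=\Psi^{-1}\left\{m(d,x;\beta)+\frac{t}{\pi(d|x;\alpha)}\right\},\\
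s_i(\theta,t)&=\frac{I_q(D_i)}{\pi(D_i|X_i;\alpha)}\left\{Y_i-e(D_i,X_i;\theta,t)\right\}.
\end{align*}
With a bar denoting an average over $i$, the fitted values $\widehat\theta=(\widehat\alpha,\widehat\beta)$ and $t=\widehat\varphi_q$ satisfy
\begin{equation}\label{score}
\bar s(\widehat\theta,\widehat\varphi_q)=0 .
\end{equation}

\item Average the predictions over doses and units:
\begin{equation}\label{est}
\widehat\mu=\bar a(\widehat\theta,\widehat\varphi_q),\qquad a_i(\theta,t)=\int e(d,X_i;\theta,t)\dnu .
\end{equation}
\end{enumerate}

Equation (\ref{score}) is also the starting point of the proof in GMS. It holds for least squares with the identity link, for maximum likelihood with a canonical link, and for any smooth link if the working variance is proportional to the derivative of $\Psi^{-1}$. We use no equation for $\widehat\beta$, which may be fitted jointly with $\widehat\varphi_q$ or in any other way.

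The parameters $\alpha$ and $\beta$ range over subsets of Euclidean spaces. The regularity conditions are as follows.

\begin{enumerate}[label=(R\arabic*)]
\item $\Psi^{-1}$ is a continuous, strictly increasing map of $\mathbb{R}$ onto an interval $(l,u)$, possibly unbounded, and $l\le\mu\le u$.
\item For each $t$, the functions $a_i(\theta,t)$ and $s_i(\theta,t)$ are continuous in $\theta$, and every $\theta$ has a neighbourhood on which they are dominated by an integrable random variable.
\item $\widehat\theta$ is tight: for each $\eta>0$, some compact subset of the parameter space contains $\widehat\theta$ with probability at least $1-\eta$ for all large $n$.
\end{enumerate}

The proof rests on one observation. Since $\pi>0$, the average prediction $\bar a$ is non-decreasing in $t$ and the score $\bar s$ is non-increasing in $t$. Hence, in every sample and for every $t$,
\begin{equation}\label{sign}
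\bar s(\widehat\theta,t)<0
\quad\Longrightarrow\quad \widehat\varphi_q<t
\quad\Longrightarrow\quad \widehat\mu\le\bar a(\widehat\theta,t).
\end{equation}

\begin{Thm}[Bias correction]\label{main}
Assume (A1), (A2) and (R1)--(R3). Suppose that the PS is consistently estimated, in the sense that $\widehat\alpha\to\alpha_0$ in probability and
\begin{equation}\label{correct}
\pi(d|x;\alpha_0)=c\,r(d,x)\quad\text{on }\Dq
\end{equation}
for some constant $c>0$. Then $\widehat\mu\to\mu$ in probability, whether or not the OR model is correct.
\end{Thm}

\begin{proof}
Fix $\varepsilon>0$. We show that $\Pr(\widehat\mu\ge\mu+\varepsilon)\to0$; the lower tail is symmetric. Since $\widehat\mu<u$, we may suppose that $\mu+\varepsilon<u$.

Take any $\beta$, and put $\theta=(\alpha_0,\beta)$ and $F(t)=\E[a_1(\theta,t)]$. Conditioning on $(D,X)$ and then on $X$ gives
\begin{equation}\label{key}
\E[s_1(\theta,t)]
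=\E\int\{\gamma(d,X)-e(d,X;\theta,t)\}\frac{r(d,X)}{\pi(d|X;\alpha_0)}\dnu
=\frac{\mu-F(t)}{c}.
\end{equation}
By monotone convergence $F$ is continuous and runs from $l$ to $u$. Choose $t$ with $\mu<F(t)<\mu+\varepsilon$. Then
\begin{equation}\label{trial}
\E[s_1(\theta,t)]<0\qquad\text{and}\qquad\E[a_1(\theta,t)]<\mu+\varepsilon .
\end{equation}
By (R2) and dominated convergence, both inequalities persist when $s_1(\cdot,t)$ and $a_1(\cdot,t)$ are replaced by their suprema over a small open neighbourhood $U$ of $\theta$. The law of large numbers, applied to these two suprema, shows that with probability tending to one $\bar s(\cdot,t)<0$ and $\bar a(\cdot,t)<\mu+\varepsilon$ throughout $U$. So, by (\ref{sign}),
\[
\Pr(\widehat\theta\in U,\ \widehat\mu\ge\mu+\varepsilon)\to0 .
\]
For compact $K$, finitely many such sets $U$ cover $\{\alpha_0\}\times K$, and hence cover $V\times K$ for some neighbourhood $V$ of $\alpha_0$. Thus $\Pr(\widehat\beta\in K,\ \widehat\mu\ge\mu+\varepsilon)\to0$, and (R3) completes the proof.
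\end{proof}

The other half of double robustness needs only a different trial value. Here $\nu$ is arbitrary, and a point mass gives the APO at a single dose.

\begin{Thm}[Redundant augmentation]\label{redundant}
Assume (A1), (R1)--(R3) and $\Pr(D\in\Dq)>0$. Suppose that the estimate $\widehat\beta$ used in (\ref{est}) converges in probability to $\beta_0$, where $\Psi^{-1}\{m(d,x;\beta_0)\}=\gamma(d,x)$ on $\Dq$. Then $\widehat\mu\to\mu$ in probability, whether or not the PS model is correct.
\end{Thm}

\begin{proof}
Take any $\alpha$ and put $\theta=(\alpha,\beta_0)$. Then $e(\cdot\,;\theta,t)$ equals $\gamma$ at $t=0$ and exceeds it for $t>0$. Hence $\E[a_1(\theta,0)]=\mu$, and (\ref{trial}) holds for all small $t>0$. Continue from (\ref{trial}) as before, with the roles of $\alpha$ and $\beta$ exchanged.
\end{proof}

\subsection{Discrete doses, continuous doses and propensity windows}

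Theorem \ref{main} applies to the following forms of the PS.

\begin{enumerate}[label=(\alph*)]
\item \emph{The printed hypothesis.} GMS assume that $\widehat\alpha$ is consistent and that the limiting PS is the conditional expectation of the indicator of $\{D=d\}$, namely $\Pr(D=d|X=x)$. For a stratum consisting of $J$ levels, take $\nu$ uniform on them. Then $r(d,x)=J\Pr(D=d|X=x)$, condition (\ref{correct}) holds with $c=1/J$, and (\ref{est}) is exactly their estimator (8).

\item \emph{Densities.} For a continuous dose, take $\nu$ uniform on an interval $\Dq$ of length $L$, and let $\pi$ be a correct model $f(d|x;\alpha)$ for the conditional density. Then (\ref{correct}) holds with $c=1/L$.

\item \emph{Shrinking windows and grids.} In the setting of (b), GMS compute with
\begin{equation}\label{window}
\pi_\delta(d|x;\alpha)=\int_{d-\delta}^{d+\delta}f(v|x;\alpha)\,\mathrm{d}v
\end{equation}
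and average over $J$ doses. Take these doses equally spaced across $\Dq$, and let $\delta\to0$ and $J\to\infty$ with $n$, at any rates. Dividing $\pi_\delta$ by $2\delta$ rescales $\widehat\varphi_q$ and leaves $\widehat\mu$ unchanged. Now regard $\delta$ and $1/J$ as two more coordinates of $\alpha$, with the value zero standing for the density and the integral respectively. The proof applies unchanged if (R2) holds for this enlarged parameter, because (\ref{key}) is used only at $\alpha_0$. The continuity part of (R2) holds when $f>0$ and $m$ are jointly continuous in the dose and the parameters.
\end{enumerate}

The domination in (R2) is automatic if $m$ and $1/\pi$ are bounded on the stratum, locally uniformly in $\theta$. For the identity link it is a moment condition that need only be checked at $t=0$ and $t=1$, so unbounded covariates and weights are allowed. Condition (R3) is vacuous for a compact parameter space. For linear least squares, the fitted sum of squares is at most $\sum_iY_i^2$, so $\widehat\beta$ is tight if $\E[Y^2]<\infty$ and the sample second moment matrix of the regressors has a nonsingular limit.

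Conditions (R1) and (R2) can also be localized, which admits links such as the reciprocal and models with finite moments only for some $t$. Let $\Psi^{-1}$ be continuous and strictly monotone on an open interval; after a change of sign of $m$ and $t$ it is increasing. Suppose that the distance from $\widehat\beta$ to some compact subset $K$ of its parameter space tends to zero in probability. Suppose also that, for each $\theta\in\{\alpha_0\}\times K$, the equation $\E[s_1(\theta,t)]=0$ has a root $t_0$, and that the model is defined and satisfies (R2) near $(\theta,t_0)$. Then $F(t_0)=\mu$ by (\ref{key}), any $t$ slightly above $t_0$ satisfies (\ref{trial}), and the rest of the proof is the same. With $K$ a single point, this covers the customary setting in which the fit converges to a solution of the population equations.

\subsection{Comparison with existing proofs of double robustness}

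The closest earlier argument is that of \citet{SRR} and \citet{BR}, set out concisely by \citet[Sections 2 and 4.1.1]{RSLR}. Written in full, it has four parts. Equation (\ref{score}) is used to rewrite $\widehat\mu$ as an augmented inverse probability weighted estimator. The coefficients $(\widehat\beta,\widehat\varphi)$ are shown to converge, by the theory of misspecified models \citep[e.g.][]{White}, or are assumed to do so. A uniform law of large numbers justifies replacing them by their limits. Finally, an expectation is computed as in (\ref{key}). GMS work directly with the limit of the estimating equation, and leave the second and third parts implicit.

Targeted maximum likelihood \citep{vdLR} generalizes the construction. It has been developed for stochastic interventions on a dose \citep{DvdL}, of which (\ref{target}) is an instance, and for general linear functionals \citep[see][]{BTH}. Its analysis combines an influence function expansion with control of an empirical process term. Within that literature, \citet{BMVL} use convexity to show that the added coefficient converges when the initial regression does.

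Our proof keeps the inverse weighting calculation (\ref{key}), which belongs to this earlier work. It needs no weighted representation of the estimator, no limit for $\widehat\beta$ or $\widehat\varphi_q$, and no uniformity in $t$. In particular, $\widehat\beta$ may move indefinitely between several equally good wrong fits. If convergence and the passage to the limit are taken on trust, the classical argument is also brief. The saving lies in the complete proof, where (\ref{sign}) reduces these matters to laws of large numbers for finitely many fixed random variables.

Both devices that we use are classical. Locating the root of a monotone estimating function by its sign is the method of \citet{Huber}; see also \citet[Lemma 5.10]{vdV}. Taking suprema over small neighbourhoods and then a finite cover is due to \citet{Wald}. Our contribution is to apply the sign comparison to the mean APO itself, so that the limit of the regression never has to be found.

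\section{Counterexamples}

In the examples below the PS is known, so none of the failures is caused by its estimation. Limits are in probability.

\subsection{Windows of fixed width}

Condition (\ref{correct}) is exactly what is required for protection against every OR model.

\begin{Thm}[Necessity of proportional scores]\label{converse}
Assume (A2), and let $\pi$ and $r$ be bounded away from zero and infinity on $\Dq$. If $\pi(D|X)/r(D,X)$ is not almost surely constant on $\{D\in\Dq\}$, then there are bounded potential outcomes and an OR model, satisfying (A1) and (R1)--(R3), for which $\widehat\mu$ converges to a limit strictly below $\mu$.
\end{Thm}

\begin{proof}
Take the identity link and $m=0$. Let $Y(d)=1/r(d,X)$ on $\Dq$ and $Y(d)=0$ elsewhere. Put $w=I_q(D)/r(D,X)$ and $\kappa=I_q(D)/\pi(D|X)$, so that $Y=w$. For bounded $h$, (A2) gives $\E\int h(d,X)\dnu=\E[w\,h(D,X)]$. Hence $\mu=\E[w^2]$, and
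\[
\widehat\mu=\frac{\sum_i\kappa_iw_i}{\sum_i\kappa_i^2}\cdot\frac1n\sum_{i=1}^n\int\frac{\mathrm{d}\nu(d)}{\pi(d|X_i)}
\longrightarrow\frac{(\E[w\kappa])^2}{\E[\kappa^2]}<\E[w^2].
\]
The Cauchy--Schwarz inequality is strict here because $w$ and $\kappa$ are not proportional.
\end{proof}

For example, let $X$ be Bernoulli$(1/2)$, let $D|X\sim\mathcal{N}(X,1)$, and let $\Dq=(1,2]$. The correctly specified window probability (\ref{window}) satisfies
\[
\frac{\pi_\delta(d|x)}{f(d|x)}=2\int_0^\delta\cosh\{v(d-x)\}\exp(-v^2/2)\,\mathrm{d}v ,
\]
which is larger at $x=0$ than at $x=1$ for every $d\in\Dq$. By Theorem \ref{converse}, bias correction fails for every fixed $\delta>0$, whether $\nu$ is uniform or is the distribution of $D$ within the stratum. The ratio equals $2\delta\{1+O(\delta^2)\}$, so the departure from (\ref{correct}) is slight for a narrow window. This is in keeping with the small biases in the simulations of GMS.

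Nor can the grid stay fixed when the dose is continuous. Changing $Y(d)$ at finitely many grid doses changes the grid average of the APO but not the distribution of the data.

\subsection{Heavy-tailed inverse propensity scores}

The domination in (R2) cannot simply be dropped, even for a binary treatment. Let $X$ be uniform on $(0,1)$, let $D|X$ be Bernoulli$(X)$, and let $\Dq=\{1\}$. Take $Y(d)=1$, the identity link and $m=0$. Then $\mu=1$, but
\[
\widehat\mu=\left(\frac1n\sum_{i=1}^n\frac{D_i}{X_i}\right)\frac{\sum_i1/X_i}{\sum_iD_i/X_i^2}\longrightarrow2 .
\]
The first factor tends to one. For the second, let $W_i\ge0$ be independent and identically distributed with $\Pr(W_i>v)=b/v$ for $v\ge1$. Truncation at $n\log n$ alters the sample with probability at most $b/\log n$. Each truncated variable has mean asymptotic to $b\log n$ and second moment $O(n\log n)$, so Chebyshev's inequality gives $\sum_iW_i/(n\log n)\to b$. Here $b=1$ for $1/X$ and $b=1/2$ for $D/X^2$. This is an extreme form of the extrapolation problem described by \citet{RSLR}.

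\subsection{The working variance}

Equation (\ref{score}) cannot be replaced by the general estimating equation (7) of GMS with an arbitrary working variance. \citet{Gabriel} make the corresponding point for weighted regression. Let $X$ be uniform on $\{1,2\}$, let $D$ be an independent Bernoulli$(1/2)$ variable, and let $\Dq=\{1\}$ and $Y(d)=1$. Use the log link, $m=\log x$ and a constant working variance. The fit on the stratum is $\widehat bX$, where $\sum_iD_iX_i(1-\widehat bX_i)=0$. Thus $\widehat b\to3/5$ and $\widehat\mu\to9/10$, whereas $\mu=1$.

The working variance also matters for a separate assertion in Theorem~1 of GMS, that augmenting a correct OR model loses efficiency. For full-rank linear least squares with homoscedastic errors, the Gauss--Markov theorem, applied given all $(D_i,X_i)$, shows that augmentation cannot reduce the variance. In general it can. Let $D$ be Bernoulli$(1/2)$, with no covariates, and let $Y(d)=dN$ for an independent standard normal $N$. Fit the correct model $m=\beta$ by least squares, with the single stratum $\{0\}$. The augmented estimate of $\E[Y(0)]=0$ is exact as soon as the stratum is occupied, while the unaugmented estimate $\bar Y$ has variance $1/(2n)$.

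\section{Conclusions}

We have derived the bias correction property from two facts. Under a correct PS, the expected score at any trial coefficient has the opposite sign to the bias of the corresponding prediction. In the sample, the sign of the score tells us on which side of that prediction the estimator lies. The same comparison gives consistency under a correct OR model.

The results concern mean APOs over fixed strata. They do not address the polynomial approximation or the bootstrap that GMS go on to use; for DR estimation of the whole dose-response curve see \citet{KMMS}. They do bear on the choice of $\delta$, which GMS leave open. Under our conditions any sequence tending to zero gives consistency, as does the density itself, while a fixed positive value in general does not.

\begin{thebibliography}{99}

\bibitem[Balkus et~al.(2026)]{BTH}
Balkus, S. V., C. Testa, and N. S. Hejazi (2026). A Riesz representer perspective on targeted learning. arXiv:2604.21721.

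\bibitem[Bang and Robins(2005)]{BR}
Bang, H. and J. M. Robins (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--972.

\bibitem[Bibaut et~al.(2019)]{BMVL}
Bibaut, A. F., I. Malenica, N. Vlassis, and M. J. van der Laan (2019). More efficient off-policy evaluation through regularized targeted learning. arXiv:1912.06292.

\bibitem[D\'iaz Mu\~noz and van der Laan(2012)]{DvdL}
D\'iaz Mu\~noz, I. and M. J. van der Laan (2012). Population intervention causal effects based on stochastic interventions. \emph{Biometrics} 68, 541--549.

\bibitem[Gabriel et~al.(2023)]{Gabriel}
Gabriel, E. E., M. C. Sachs, T. Martinussen, I. Waernbaum, E. Goetghebeur, S. Vansteelandt, and A. Sj\"olander (2023). Inverse probability of treatment weighting with generalized linear outcome models for doubly robust estimation. arXiv:2309.05531.

\bibitem[Graham et~al.(2015)]{GMS}
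Graham, D. J., E. J. McCoy, and D. A. Stephens (2015). Doubly robust dose-response estimation for continuous treatments via generalized propensity score augmented outcome regression. arXiv:1506.04991.

\bibitem[Hirano and Imbens(2004)]{HI}
Hirano, K. and G. W. Imbens (2004). The propensity score with continuous treatments. In A. Gelman and X.-L. Meng (Eds.), \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}, pp. 73--84. Wiley.

\bibitem[Huber(1964)]{Huber}
Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.

\bibitem[Imbens(2000)]{Imbens}
Imbens, G. W. (2000). The role of the propensity score in estimating dose-response functions. \emph{Biometrika} 87, 706--710.

\bibitem[Kennedy et~al.(2017)]{KMMS}
Kennedy, E. H., Z. Ma, M. D. McHugh, and D. S. Small (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{Journal of the Royal Statistical Society, Series B} 79, 1229--1245.

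\bibitem[Robins et~al.(2007)]{RSLR}
Robins, J., M. Sued, Q. Lei-Gomez, and A. Rotnitzky (2007). Comment: Performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statistical Science} 22, 544--559.

\bibitem[Scharfstein et~al.(1999)]{SRR}
Scharfstein, D. O., A. Rotnitzky, and J. M. Robins (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models (with discussion and rejoinder). \emph{Journal of the American Statistical Association} 94, 1096--1146.

\bibitem[van der Laan and Rubin(2006)]{vdLR}
van der Laan, M. J. and D. Rubin (2006). Targeted maximum likelihood learning. \emph{International Journal of Biostatistics} 2(1), Article 11.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.

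\bibitem[White(1982)]{White}
White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.

\end{thebibliography}

\end{document}
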